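\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gML}{\hat\gamma_{\mathrm{ML}}}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\mode}{mode}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{The normal--exponential structure forced by moment matching on non-regular statistical models with a common rate and a unique limiting mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moment matching prior makes the posterior mean agree asymptotically with the maximum likelihood estimator (MLE), after a bias adjustment if necessary. Such priors are known for regular models and for one-sided truncated models. They can exist in another model only if the two estimators already agree at the leading order.

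We determine when this happens for i.i.d.\ models in the framework of Ibragimov and Has'minskii. The parameter may have any finite dimension, and no type of singularity is prescribed. We assume a common regularly varying rate and a limiting likelihood ratio that is bounded, almost everywhere continuous and has a unique mode. The normalized difference of the two estimators then tends to a constant if and only if the limit experiment is a product of a mixed normal shift and exponential shifts. In every other case, each constant bias adjustment of the MLE has a larger limiting quadratic risk than the posterior mean, provided that the latter risk is finite. Under an integrability condition on the log-likelihood ratio, only the normal shift and products of exponential shifts remain, and moment matching is equivalent to probability matching at the leading order. An example shows that the classification fails for unequal rates.
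\end{abstract}

\noindent\textbf{Keywords:} Bayesian statistics, non-regular model, moment matching prior, probability matching prior, asymptotic efficiency, limit experiment

\noindent\textbf{MSC Classification:} Primary 62F15; Secondary 62F12, 62B15

\section{Introduction}

One way to select a noninformative prior is to ask that Bayesian answers reproduce frequentist ones. A probability matching prior does this for the probabilities of confidence statements (Welch and Peers, 1963). A moment matching prior does it for point estimates, by bringing the posterior mean into higher-order agreement with the MLE (Ghosh and Liu, 2011). In regular models both agreements hold at the leading order for every smooth positive prior, and the prior is used to cancel the next term.

The same program succeeds when one endpoint of the support is a parameter. Ghosal (1999) treats probability matching in this case, and Hashimoto (2019) treats moment matching with a bias-adjusted MLE. Yoshioka and Tanaka (2025) allow any number of regular nuisance parameters. They show that, on a one-sided truncated exponential family, the two conditions are Lie derivative equations along the same vector field, and they ask how this structure extends to more general non-regular models.

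For moment matching, a question comes before any differential equation: in which models does a bias-adjusted MLE agree with the posterior mean even at the leading order? The posterior mean is asymptotically efficient in great generality (Ibragimov and Has'minskii, 1981). So this is also the classical question of when maximum likelihood is efficient.

The answers known to us concern particular limits. The MLE is efficient for the normal shift, and it becomes efficient for the exponential shift after a bias adjustment (see, e.g., Kleijn and Knapik, 2012). For the Brownian change-point limit, the risks of the MLE and the posterior mean are $26$ and $16\zeta(3)$ (Ibragimov and Has'minskii, 1981; Rubin and Song, 1995). Poisson, compound Poisson and fractional Brownian limits are studied by Dachian (2010), Dachian and Negri (2011) and Novikov et al.\ (2014), in part by simulation. Hirano and Porter (2003) show that the MLE is generally inefficient when the support depends on parameters and covariates; see also Chernozhukov and Hong (2004).

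The closest general result we know is due to Ghosal et al.\ (1995). It gives a criterion, in terms of the limiting likelihood ratio, for the whole centered posterior to have a non-random limit. Moment matching is a much weaker requirement, since it only makes the mean minus the mode non-random. Our problem also resembles the finite-sample characterizations of the normal law by Gauss (see Duerinckx et al., 2014) and by Kagan et al.\ (1965). There one estimator is the sample mean of a location family, whereas here neither estimator has a prescribed form.

The present paper answers the question for i.i.d.\ models under conditions (A1)--(A3) of Section~\ref{sec:model}. These ask for the usual convergence of the likelihood ratio and the estimators, a common rate, and a bounded, almost everywhere continuous limit with a unique mode. We prove that leading-order moment matching holds exactly when the limit is a product of a mixed normal shift and exponential shifts. Outside this class no prior covered by the theory is moment matching, and no constant bias adjustment makes the MLE efficient. If the limiting log-likelihood ratio is integrable where it is finite, the class reduces to the two kinds of parameter in a one-sided truncated family: regular parameters and truncation parameters. Moment matching is then equivalent to probability matching at the leading order.

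The proof starts from the fact that raising a likelihood to a power does not move its mode. Nearly identical subsamples produce integer powers of the limiting likelihood, and analytic continuation produces fractional powers. The relation between mean and mode therefore extends to a whole convex cone of log-likelihoods. Within this cone we can truncate and smooth, however rough the original process is.

Section~\ref{sec:model} describes the models. Section~\ref{sec:mm} gives the classification, and Section~\ref{sec:eff} applies it to the efficiency of the MLE. Section~\ref{sec:pm} relates the two kinds of matching and examines the assumptions. Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{Non-regular models and their limit experiments}\label{sec:model}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $p(\cdot\,;\theta,\gamma)$ with respect to a $\sigma$-finite measure. The parameter of interest $\gamma$ ranges over an open subset of $\R^k$. The nuisance parameter $\theta$ may be absent. We fix the true value $(\theta,\gamma)$ and a scalar rate
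\[
\varphi_n=n^{-H}\ell(n),
\]
where $H>0$ and $\ell>0$ is slowly varying. For $h,u\in\R^k$, put
\[
Z_{n,h}(u)=\prod_{i=1}^n\frac{p(X_i;\theta,\gamma+\varphi_nh+\varphi_nu)}{p(X_i;\theta,\gamma+\varphi_nh)} .
\]

Let $F\ge0$ be a bounded function on $\R^k$ with $0<\int(1+|u|)F(u)\,du<\infty$. We write $\mean(F)=\int uF/\int F$, and $\|F\|_\infty$ for the essential supremum. We say that $F$ has the \emph{mode} $v=\mode(F)$ if
\[
\esssup_{|u-v|>\varepsilon}F(u)<\|F\|_\infty\qquad\text{for every }\varepsilon>0 .
\]
There is at most one such point. Let $\gML$ be the MLE and $\hat\gamma_\pi$ the posterior mean under a prior $\pi$. We assume the following throughout.

\begin{itemize}
\item[(A1)] There is a jointly measurable process $Z\ge0$ on $\R^k$ with the following property. For every $h$ and all sequences $u_{n,i}\to u_i$ $(i=1,\dots,l)$, the vector $(Z_{n,h}(u_{n,i}))_i$ converges in distribution to $(Z(u_i))_i$ under $(\theta,\gamma+\varphi_nh)$.
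\item[(A2)] Almost every path of $Z$ is bounded, is continuous at Lebesgue-almost every point, satisfies $0<\int(1+|u|)Z<\infty$, and has a mode.
\item[(A3)] The pair $\varphi_n^{-1}(\gML-\gamma,\ \hat\gamma_\pi-\gamma)$ converges in distribution to $(\hat u,\bar u)$, where $\hat u=\mode(Z)$ and $\bar u=\mean(Z)$.
\end{itemize}

Statements of this form are what the method of Ibragimov and Has'minskii (1981, Section I.10 and Chapters V and VI) delivers, typically for every continuous positive prior of at most polynomial growth. Condition (A3) allows any nuisance parameter whose estimation does not affect the limit for $\gamma$. The regular parameters of a truncated family are of this kind.

For a bounded function $F$, let $F^*(u)=\lim_{\varepsilon\downarrow0}\esssup_{|v-u|<\varepsilon}F(v)$. This function is upper semicontinuous, and $Z^*=Z$ almost everywhere by (A2). Define the \emph{shape} of $Z$ by
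\[
f(u)=Z^*(\hat u+u)/\|Z\|_\infty ,\qquad\text{so that}\qquad \bar u-\hat u=\mean(f).
\]
The shape belongs to the set $\mathcal X$ of almost everywhere continuous functions $f=f^*$ with values in $[0,1]$, with mode $0$, $f(0)=1$ and $\int(1+|u|)f<\infty$. Say that $f_n\to f$ in $\mathcal X$ if $\int(1+|u|)|f_n-f|\to0$ and $\sup_Bf_n\to\sup_Bf$ for every open ball $B$ with rational center and radius. This makes $\mathcal X$ a separable metrizable space. Let $\mu$ be the law of the shape and $\mathcal S\subset\mathcal X$ its support. Then $\mu(\mathcal S)=1$.

\begin{lemma}\label{lem:inv}
The process $Z$ is continuous in probability and has the following properties.
\begin{itemize}
\item[(a)] Let $Z_1,\dots,Z_m$ be independent copies of $Z$, and let $t_1,\dots,t_m$ be positive rationals with sum $t$. Then $\prod_jZ_j(t_j^H\cdot)$ and $Z(t^H\cdot)$ have the same law in $L^1(\R^k)$.
\item[(b)] Given the shape $f$, the vector $-\hat u$ has density $f/\int f$.
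\end{itemize}
\end{lemma}

These are forms of the familiar stability and translation invariance of limit experiments (Strasser, 1985; Janssen et al., 1985). Part (b) corresponds to the conditional distribution of Fisher (1934) for location families. A proof is given in Appendix~\ref{app:inv}.

\begin{example}[One-sided truncated families]
Let $p(x;\theta,\gamma)=q(x;\theta)e^{-\psi(\theta,\gamma)}\ind\{x\ge\gamma\}$ and $c=-\partial_\gamma\psi>0$, as in Yoshioka and Tanaka (2025). Under the conditions of Ghosal and Samanta (1995), we have $\varphi_n=1/n$ and
\[
Z(u)=e^{cu}\ind\{u\le E/c\},
\]
where $E$ is standard exponential.
\end{example}

\begin{example}[Cusps]
Let $p(x;\gamma)\propto\exp(-|x-\gamma|^{\kappa-1/2})$ with $1/2<\kappa<1$ (Prakasa Rao, 1968). With $\varphi_n$ a suitable multiple of $n^{-1/(2\kappa)}$,
\[
Z(u)=\exp\{B_\kappa(u)-|u|^{2\kappa}/2\},
\]
where $B_\kappa$ is a two-sided fractional Brownian motion with Hurst index $\kappa$.
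\end{example}

\begin{example}[Regression with one-sided errors]
We observe $(\xi,Y)$, where $Y-\xi^\top\gamma$ is standard exponential and independent of $\xi$. The covariate $\xi$ is bounded, its first coordinate is $1$, and its support spans $\R^k$. Then $\varphi_n=1/n$ and
\[
Z(u)=\exp(u^\top\E\xi)\,\ind\{\xi_i^\top u\le\Gamma_i\text{ for all }i\}.
\]
Here $\Gamma_i$ are the arrival times of a unit Poisson process, and $\xi_i$ are independent copies of $\xi$. We consider designs for which the maximizer is almost surely unique.
\end{example}

\section{Moment matching priors for general non-regular models}\label{sec:mm}

Consider a bias-adjusted MLE $\gML+\varphi_n\hat b_n$, where $\hat b_n$ converges in probability to a constant vector $b$ that may depend on $(\theta,\gamma)$. A moment matching prior of any order must satisfy at least
\begin{equation}\label{eq:mm}
\hat\gamma_\pi-\gML=\varphi_nb+o_p(\varphi_n).
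\end{equation}
We say that \emph{leading-order moment matching} holds if \eqref{eq:mm} is true for some $b$. By (A3), this means
\begin{equation}\label{eq:gap}
\mean(Z)-\mode(Z)=b\quad\text{almost surely},
\end{equation}
a condition in which the prior does not appear.

We first extend \eqref{eq:gap} to a much larger class of functions. For $f\in\mathcal S$, write $V_f=-\log f$. This function is lower semicontinuous with values in $[0,\infty]$. A \emph{mixture} is a function
\begin{equation}\label{eq:mix}
U(u)=\sum_{j=1}^l\int V_{f_j}(t_j^Hu+w)\,\rho_j(dw),
\end{equation}
where $f_j\in\mathcal S$, the $t_j$ are positive rationals, and the $\rho_j$ are finite positive measures with compact support. We require that their masses $|\rho_j|$ satisfy $\sum_j|\rho_j|\ge1$, and that $U<\infty$ on a set of positive measure. Jensen's inequality then gives $\int(1+|u|)e^{-U}<\infty$. We call $\tau=\sum_jt_j|\rho_j|$ the \emph{weight} of \eqref{eq:mix}. It plays the role of a sample size.

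\begin{lemma}\label{lem:mix}
Assume \eqref{eq:gap}. For every mixture $U$ of weight $\tau$, the point
\[
T=\mean(e^{-U})-\tau^{-H}b
\]
satisfies $U(T)\le\essinf U$.
\end{lemma}

The proof is in Appendix~\ref{app:mix}. This lemma leads to the main result.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}. Leading-order moment matching holds if and only if there are non-random linear coordinates $u=(x,y)\in\R^r\times\R^s$, with $r,s\ge0$ and $r+s=k$, in which $Z$ is a version of
\begin{equation}\label{eq:form}
\exp\Bigl(x^\top\Delta-\tfrac12x^\top Jx\Bigr)\prod_{i=1}^se^{-y_i}\ind\{y_i\ge-E_i\}.
\end{equation}
Here $J$ is a random positive definite matrix, $\Delta$ is $N(0,J)$ given $J$, and $E_1,\dots,E_s$ are independent standard exponential variables, independent of $(\Delta,J)$. In that case:
\begin{itemize}
\item[(i)] The $x$-components of $b$ are $0$ and its $y$-components are $1$.
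\item[(ii)] If $s\ge1$, then $H=1$.
\item[(iii)] If $r\ge1$, the sum of $m$ independent copies of $J$ has the law of $m^{2H}J$ for every $m$.
\end{itemize}
In particular, if $Z$ is not of the form \eqref{eq:form}, no prior satisfying \textup{(A3)} is a moment matching prior.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\setcounter{example}{0}
\begin{example}[One-sided truncated families (continued)]
The coordinate $y=-cu$ gives \eqref{eq:form} with $r=0$ and $s=1$. Hence $b=-1/c$ in the coordinate $u$. This is the adjustment $\gML-1/(n\hat c)$ of Hashimoto (2019) and Yoshioka and Tanaka (2025).
\end{example}

\begin{example}[Cusps (continued)]
The process $Z$ is positive and its logarithm is not quadratic. So no prior satisfying (A3) is moment matching, however close $\kappa$ is to the regular value $1$.
\end{example}

\begin{example}[Regression with one-sided errors (continued)]
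The logarithm of $Z$ is linear on its support, so \eqref{eq:form} requires $r=0$ and a support with exactly $k$ facets. If $\xi$ takes exactly $k$ values, $Z$ has this form. Otherwise choose distinct points $a_0,\dots,a_k$ in the support of $\xi$. With positive probability, one pair $(\xi_i,\Gamma_i)$ is close to $(a_j,|a_j|)$ for each $j$, and all other $\Gamma_i$ are large. The support then has $k+1$ facets nearly tangent to the unit sphere. Thus \eqref{eq:mm} holds only for saturated designs.
\end{example}

\begin{example}[Random precision]
Let $H>1/2$, and let $S$ be positive strictly stable with index $1/(2H)$. We observe $(S,Y)$, where $Y$ is $N(\gamma,1/S)$ given $S$. With $\varphi_n=n^{-H}$, the limit is \eqref{eq:form} with $r=1$, $s=0$ and $J$ distributed as $S$. Under the flat prior, $\hat\gamma_\pi=\gML$ exactly. So a random $J$ does occur. For $H=1$, adding an independent shifted exponential observation with its own parameter gives $r=s=1$.
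\end{example}

\section{Efficiency of the bias-adjusted maximum likelihood estimator}\label{sec:eff}

By (A3), the normalized errors of the bias-adjusted MLE and the posterior mean converge to $\hat u+b$ and $\bar u$. Under the conditions of Ibragimov and Has'minskii (1981, Sections I.9 and I.10), $\E|\bar u|^2$ is the local asymptotic minimax risk for quadratic loss. The next theorem determines when maximum likelihood reaches this value.

\begin{theorem}\label{thm:eff}
Assume \textup{(A1)--(A3)} and $\E|\bar u|^2<\infty$. Then
\[
\inf_{b\in\R^k}\E|\hat u+b|^2\ \ge\ \E|\bar u|^2,
\]
with equality if and only if $Z$ has the form \eqref{eq:form}.
\end{theorem}

\begin{proof}
We have $\hat u+b=\bar u-(\mean(f)-b)$, and Lemma~\ref{lem:inv}(b) gives $\E[\bar u\mid f]=0$. Conditioning on $f$ yields
\[
\E|\hat u+b|^2=\E|\bar u|^2+\E|\mean(f)-b|^2,
\]
where both sides may be infinite. The infimum of the last term is zero exactly when $\mean(f)$ is almost surely constant. Theorem~\ref{thm:main} completes the proof.
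\end{proof}

Thus the MLE is strictly inefficient for every index $\kappa$ in Example 2, and this is obtained without evaluating either risk. In Example 3 it is strictly inefficient for every non-saturated design with finite Bayes risk, in line with Hirano and Porter (2003).

\section{The limit experiments shared by probability and moment matching}\label{sec:pm}

Let $T_n=\varphi_n^{-1}(\gamma-\gML)$. Following the form of the definitions in Ghosal (1999) and Yoshioka and Tanaka (2025), we say that \emph{leading-order probability matching} holds if
\begin{equation}\label{eq:pm}
P_{\theta,\gamma}(T_n\le a)=P_\pi(T_n\le a\mid X_1,\dots,X_n)+o_p(1)\qquad\text{for all }a\in\R^k .
\end{equation}
Inequalities between vectors are componentwise. We use two further conditions.
\begin{itemize}
\item[(A4)] The posterior law of $T_n$ converges in distribution, for the weak topology, to the random law with density $f/\int f$.
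\item[(A5)] $\E\bigl[\,|\log Z(u)|\,;\,Z(u)>0\bigr]<\infty$ for every $u$.
\end{itemize}
Condition (A4) is the counterpart of (A3) for the whole posterior. Condition (A5) holds in Examples 1--3 and fails in Example 4.

\begin{theorem}\label{thm:pm}
Under \textup{(A1)--(A5)}, the following are equivalent.
\begin{itemize}
\item[(i)] Leading-order moment matching holds.
\item[(ii)] Leading-order probability matching holds.
\item[(iii)] Either $H=1/2$ and $Z$ has the form \eqref{eq:form} with $r=k$ and non-random $J$, or $H=1$ and $Z$ has the form \eqref{eq:form} with $s=k$.
\end{itemize}
\end{theorem}

\begin{proof}
By (A3) and Lemma~\ref{lem:inv}(b), the sampling law of $T_n$ converges to the law with density $\E[f/\int f]$. By (A4), condition \eqref{eq:pm} therefore says that $f$ is non-random. Hence (iii) implies (ii), and (ii) implies (i).

Assume (i), so that Theorem~\ref{thm:main} applies. If $r=0$, we obtain the second case of (iii). Suppose that $r\ge1$. Since
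\[
x^\top Jx=-\log Z(x,0)-\log Z(-x,0),
\]
the matrix $J$ is integrable by (A5). Taking expectations in Theorem~\ref{thm:main}(iii) gives $H=1/2$, and so $s=0$. The average of $m$ copies of $J$ then has the law of $J$. By the law of large numbers, $J$ is constant.
\end{proof}

The uniqueness of the mode cannot be dropped from Theorem~\ref{thm:main}. For the uniform distribution on $(\gamma,\gamma+1)$ with the flat prior, the posterior mean is one of the maximizers of the likelihood. The common rate cannot be dropped either.

\begin{example}[Unequal rates]
Let $\gamma=(\gamma_1,\gamma_2)\in\mathbb C^2=\R^4$. We observe $(S,Y_1,Y_2)$, where $P(S>a)=1/a$ for $a\ge1$ and
\[
Y_1=\gamma_1+\xi/S,\qquad Y_2=\gamma_2+(\xi^2+\zeta)/S^2 .
\]
Here $\xi$ and $\zeta$ are standard circular complex normal, and $S,\xi,\zeta$ are independent. Up to a constant, the negative log-likelihood is
\[
\sum_i\Bigl\{S_i^2|Y_{1i}-\gamma_1|^2+S_i^4\bigl|Y_{2i}-Y_{1i}^2+2Y_{1i}\gamma_1-(\gamma_2+\gamma_1^2)\bigr|^2\Bigr\}.
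\]
The map $\gamma\mapsto(\gamma_1,\gamma_2+\gamma_1^2)$ has Jacobian one. Under the flat prior its image is therefore circular complex normal a posteriori, and the posterior mean of $\gamma_1^2$ is the square of that of $\gamma_1$. Hence $\hat\gamma_\pi=\gML$ for every $n$.

With the rates $n^{-1}$ for $\gamma_1$ and $n^{-2}$ for $\gamma_2$, and with $\sigma_i=S_i/n$, the negative log-likelihood ratio at every parameter value is
\[
\sum_i\Bigl\{|\xi_i-\sigma_iu_1|^2-|\xi_i|^2+\bigl|\zeta_i+2\sigma_i\xi_iu_1-\sigma_i^2(u_2+u_1^2)\bigr|^2-|\zeta_i|^2\Bigr\}.
\]
Its limit is the same series with $\sigma_i=1/\Gamma_i$, where $\Gamma_i$ are unit Poisson arrival times. This is a polynomial of degree four, so the limit is not of the form \eqref{eq:form} in any linear coordinates.
\end{example}

\section{Concluding remarks}\label{sec:end}

Under (A1)--(A3), Theorem~\ref{thm:main} identifies the limit experiments for which moment matching is possible, and Theorem~\ref{thm:eff} shows that they are also those in which maximum likelihood can be made efficient. Under (A4) and (A5) as well, they are exactly the limits of regular parameters and of truncation parameters. This marks the boundary for the extension sought by Yoshioka and Tanaka (2025). Within the present framework, a joint theory of the two matching priors based on the MLE cannot include any other kind of singularity.

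The results concern the leading order. They do not construct higher-order matching priors inside the class, which requires further smoothness. They also do not cover flat or unbounded limiting likelihoods, adjustments that remain random in the limit, or the matching of only some components of $\gamma$. For unequal rates, Example 5 becomes mixed normal after a polynomial change of coordinates. We do not know whether every such example reduces to \eqref{eq:form} in this way.

\appendix

\section{Proof of Lemma \ref{lem:inv}}\label{app:inv}

Since (A1) allows moving arguments, a diagonal argument shows that the law of $(Z(u),Z(v))$ is continuous in $(u,v)$. Hence $Z$ is continuous in probability. Also $Z(0)=1$ almost surely.

The class in $L^1$ of an integrable measurable process can be recovered from countably many of its values. Indeed, let $v_1,v_2,\dots$ be i.i.d.\ with a positive density $\lambda$. For bounded $\chi$,
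\[
\int\chi Z=\lim_{N\to\infty}N^{-1}\sum_{i\le N}\chi(v_i)Z(v_i)/\lambda(v_i).
\]
By Fubini's theorem, one fixed sequence $(v_i)$ works almost surely for countably many $\chi$ and finitely many given processes. Equalities and inequalities between finite-dimensional distributions therefore extend to Borel functions of the class in $L^1$ and of finitely many values.

Split a sample of size $mn$ into $m$ blocks. Then $Z_{mn,0}(u)$ is a product of $m$ independent copies of $Z_{n,0}(u\varphi_{mn}/\varphi_n)$, and $\varphi_{mn}/\varphi_n\to m^{-H}$. By (A1), $Z$ has the law of $\prod_{j\le m}Z_j(m^{-H}\cdot)$. Writing the $t_j$ over a common denominator gives (a).

For (b), let $G\ge0$ be a bounded continuous function of finitely many values of a path. A change of measure gives
\[
\E_{\theta,\gamma}\Bigl[Z_{n,0}(h)\,G\Bigl(\frac{Z_{n,0}(h+\cdot)}{Z_{n,0}(h)}\Bigr)\Bigr]\le\E_{\theta,\gamma+\varphi_nh}\,G(Z_{n,h}),
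\]
where the integrand on the left is zero if $Z_{n,0}(h)=0$. By (A1) and Fatou's lemma,
\[
\E\bigl[Z(h)\,G(Z(h+\cdot)/Z(h))\bigr]\le\E\,G(Z).
\]
This inequality of measures extends to the Borel functions described above. Take a Borel function $0\le\chi\le1$ and
\[
G(Y)=\chi\bigl(\text{shape of }Y,\,-\mode(Y)\bigr)\,Y(-h)\Big/\!\int Y .
\]
Integrating over $h$, we obtain
\[
\E\int\chi(f,h-\hat u)\,\frac{Z(h)}{\int Z}\,dh\le\E\,\chi(f,-\hat u).
\]
The same inequality for $1-\chi$ shows that equality holds. The left side equals $\E[\int\chi(f,w)f(w)\,dw/\int f]$, which proves (b). \qed

\section{Proof of Lemma \ref{lem:mix}}\label{app:mix}

\subsection{Products of translates}

Fix positive rationals $t_1,\dots,t_m$ with sum $t$. For $\mathbf f\in\mathcal S^m$ and $\mathbf w\in(\R^k)^m$, put
\[
F(u)=F_{\mathbf f,\mathbf w}(u)=\prod_{j=1}^mf_j(t_j^Hu+w_j).
\]
Let $\mathcal D$ be the set of $(\mathbf f,\mathbf w)$ with $\int F>0$. We record two facts.

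\medskip\noindent\textbf{(P1)} \emph{If $mz\ge1$, the map $(\mathbf f,\mathbf w)\mapsto F^z$ is continuous into $L^1((1+|u|)du)$. In particular, $\mathcal D$ is open and $\mean(F^z)$ is continuous on $\mathcal D$.}

\medskip
Each factor depends continuously on $(f_j,w_j)$ in this norm. Moreover,
\begin{equation}\label{eq:amgm}
F^z\le F^{1/m}\le\frac1m\sum_jf_j(t_j^H\cdot+w_j).
\end{equation}
So (P1) follows from convergence in measure and the generalized dominated convergence theorem.

\medskip\noindent\textbf{(P2)} \emph{Suppose that a Borel property of elements of $L^1$ is invariant under translations and positive multiples, and holds almost surely for $Z(t^H\cdot)$. Then it holds for $F_{\mathbf f,\mathbf w}$ on a dense subset of $\mathcal D$.}

\medskip
Let $B_{\mathbf f}$ be the set of $\mathbf w$ for which the property fails. By Lemma~\ref{lem:inv}, $\int_{B_{\mathbf f}}\prod_jf_j(w_j)\,d\mathbf w=0$ for $\mu^{\otimes m}$-almost every $\mathbf f$. The set $B_{\mathbf f}$ is invariant under $(w_j)\mapsto(w_j+t_j^Hv)$, so $\int_{B_{\mathbf f}}F_{\mathbf f,\mathbf w}(v)\,d\mathbf w=0$ for every $v$. Integrating over $v$ shows that the property holds almost everywhere on $\mathcal D$ for the product of $\mu^{\otimes m}$ and Lebesgue measure. This measure charges every nonempty open subset of $\mathcal D$, which proves (P2).

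\subsection{Integer and fractional powers}

Let $mz\ge1$. Suppose that, for every $f\in\mathcal S$ with $\int(1+|u|)f^z<\infty$,
\begin{equation}\label{eq:power}
\mean(f^z)=z^{-H}b .
\end{equation}
We claim that then
\begin{equation}\label{eq:closed}
F(T)\ge\|F\|_\infty,\qquad T=\mean(F^z)-(zt)^{-H}b,
\end{equation}
at every point of $\mathcal D$.

By \eqref{eq:power} and (P2), $T$ is the mode of $F$ on a dense subset of $\mathcal D$. There \eqref{eq:closed} holds, because $F$ is upper semicontinuous. Approach an arbitrary point of $\mathcal D$ from this subset, and let $F_n,T_n$ be the corresponding functions and points. By (P1), $T_n\to T$ and $\liminf\|F_n\|_\infty\ge\|F\|_\infty$. If $f_n\to f$ in $\mathcal X$ and $u_n\to u$, then
\[
\limsup_nf_n(u_n)\le\inf_{B\ni u}\sup_Bf=f(u),
\]
where $B$ runs over the rational open balls. Hence $\limsup F_n(T_n)\le F(T)$, and the claim follows.

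For $z=1$, equation \eqref{eq:power} holds $\mu$-almost everywhere by \eqref{eq:gap}, and on all of $\mathcal S$ by continuity. Apply \eqref{eq:closed} with $z=1$, $f_j=f$, $t_j=1$ and $w_j=0$. It gives $f(T)=1$, so $T=0$. Thus
\[
\mean(f^m)=m^{-H}b\qquad(f\in\mathcal S,\ m=1,2,\dots).
\]

Now let $z_0>0$ satisfy $\int(1+|u|)f^{z_0}<\infty$. Since $0\le f\le1$, the function
\[
\Phi(z)=\int_{\{f>0\}}(u-z^{-H}b)\,f(u)^z\,du
\]
is bounded and continuous on $\operatorname{Re}z\ge z_0$ and analytic in the interior. It vanishes at all large integers. A bounded analytic function on a right half-plane with these zeros is identically zero, by Carlson's theorem or the Blaschke condition. Hence $\Phi(z_0)=0$. Therefore \eqref{eq:power} holds for every $z$, and \eqref{eq:closed} holds whenever $mz\ge1$.

\subsection{General mixtures}

Let $U$ be as in \eqref{eq:mix}, with every $\rho_j\neq0$. Draw i.i.d.\ points $w_{j1},w_{j2},\dots$ from $\rho_j/|\rho_j|$. Define $U_N$ by replacing each $\rho_j$ with
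\[
\rho_{j,N}=N^{-1}\sum_{i\le\lceil N|\rho_j|\rceil}\delta_{w_{ji}} .
\]
The strong law of large numbers holds for variables with values in $[0,\infty]$. By this law and Fubini's theorem, we can fix a realization for which $\rho_{j,N}\to\rho_j$ weakly and $U_N\to U$ almost everywhere. The weights $\tau_N$ converge to $\tau$.

The function $e^{-U_N}$ has the form $F^{1/N}$ with at least $N$ factors, and it is positive almost everywhere on $\{U<\infty\}$. By \eqref{eq:closed}, the point $T_N=\mean(e^{-U_N})-\tau_N^{-H}b$ satisfies $U_N(T_N)\le\essinf U_N$. The functions $e^{-U_N}$ are bounded by $1$. Their weighted tails are uniformly small by \eqref{eq:amgm}, since the $w_{ji}$ are bounded. Hence $T_N\to T$.

Each $V_{f_j}$ is nonnegative and lower semicontinuous. The portmanteau theorem therefore gives
\[
U(T)\le\liminf_NU_N(T_N)\le\lim_NU_N(u)=U(u)
\]
for almost every $u$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

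If $Z$ has the form \eqref{eq:form}, its shape is $\exp(-x^\top Jx/2-\sum_iy_i)\ind\{y\ge0\}$. The mean of this shape is the constant vector in (i), so \eqref{eq:gap} holds. For the converse, assume \eqref{eq:gap}.

\subsection{The support}

For $f\in\mathcal S$, let $\Omega_f$ be the open set of points having a neighborhood on which $V_f$ is integrable. Since $f$ is almost everywhere continuous, $\Omega_f$ equals $\{f>0\}$ up to a null set. In particular, the mode $0$ lies in the closure of $\Omega_f$.

Write $B(v,\varepsilon)$ for an open ball. Let $\mathcal N$ be the set of unit vectors $\nu$ such that
\begin{equation}\label{eq:normal}
v\notin\Omega_g,\qquad B(v+2\varepsilon\nu,2\varepsilon)\subset\Omega_g
\end{equation}
for some $g\in\mathcal S$, $v\in\R^k$ and $\varepsilon>0$. Define the non-random closed convex cone
\[
R=\{u:\nu^\top u\ge0\text{ for all }\nu\in\mathcal N\}.
\]
We show that $\Omega_f=\operatorname{int}R$ for every $f\in\mathcal S$.

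Take $\nu,g,v,\varepsilon$ as in \eqref{eq:normal}, and put $G(u)=\int_{B(u,\varepsilon)}V_g$. Then $G<\infty$ on $B(v+2\varepsilon\nu,\varepsilon)$ and $G=\infty$ on $B(v,\varepsilon)$. These two balls touch at $v_0=v+\varepsilon\nu$. Fix $a>0$. For $\delta=t^H$ with $t>0$ rational and for $z>0$, put
\[
G_\delta(u)=G\bigl(v_0+\delta(u+a\nu)\bigr),\qquad C_\delta=\{G_\delta<\infty\},\qquad U_z=V_f+zG_\delta .
\]
For small $\delta$, the set $C_\delta$ contains a neighborhood of $0$. So $U_z$ is a mixture. As $z\downarrow0$, its weight tends to $1$, its essential infimum tends to $0$, and $e^{-U_z}\uparrow f\ind_{C_\delta}$. The point $T_z$ of Lemma~\ref{lem:mix} satisfies $V_f(T_z)\le U_z(T_z)\to0$. As $f$ has mode $0$, this forces $T_z\to0$. Hence $\mean(f\ind_{C_\delta})=b$.

As $\delta\to0$, the two touching balls show that $\ind_{C_\delta}\to\ind\{\nu^\top u>-a\}$ almost everywhere. Thus
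\[
\mean\bigl(f\ind\{\nu^\top u>-a\}\bigr)=b=\mean(f).
\]
Removing positive mass from $\{\nu^\top u\le-a\}$ would strictly increase the mean of $\nu^\top u$. So $f$ vanishes almost everywhere on this half-space. Since $a>0$ and $\nu\in\mathcal N$ are arbitrary, $\Omega_f\subset\operatorname{int}R$.

For the reverse inclusion, we may assume $\Omega_f\ne\R^k$. The distance $d(u)$ from $u$ to the complement of $\Omega_f$ is Lipschitz. Where its gradient exists, it is zero outside $\Omega_f$. Inside $\Omega_f$ it is the unit vector pointing from a nearest point of the complement to $u$, and so belongs to $\mathcal N$. Hence $d$ is nondecreasing in every direction of $R$, and $\Omega_f+R\subset\Omega_f$. Since $\Omega_f$ has points arbitrarily close to $0$, we obtain $\operatorname{int}R\subset\Omega_f$.

Next we determine $R$. Choose linear coordinates in which $R=\R^r\times R_0$, where the closed cone $R_0\subset\R^s$ contains no line and has nonempty interior. Order $\R^s$ by $y\preceq y'$ if $y'-y\in R_0$. Almost surely, $\{Z(2^H\cdot)>0\}$ is a translate of $R$ up to a null set. By (P2) with $m=2$ and $t_1=t_2=1$, the set $R_0\cap(R_0+a)$ is a translate $R_0+e(a)$ for a dense set of $a$. In other words, $\{0,a\}$ has the least upper bound $e(a)$.

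For an arbitrary $a$, take $a_n\to a$ in this dense set. If $y$ is an upper bound of $\{0,a\}$ and $\eta\in\operatorname{int}R_0$, then $0\preceq e(a_n)\preceq y+\eta$ for large $n$. Order intervals are compact, so $e(a_n)$ has a limit point. This point is a least upper bound of $\{0,a\}$. Thus $\preceq$ is a lattice order.

Yudin's theorem states that a closed cone which makes $\R^s$ a vector lattice is generated by a basis (see Aliprantis and Tourky, 2007, Chapter 3). We may therefore assume that
\[
R=\R^r\times[0,\infty)^s .
\]
We write $u=(x,y)$ and $b=(b_x,b_y)$ accordingly.

\subsection{The truncation directions}

Suppose that $s\ge1$. Let $F=\prod_{j\le m}f_j(\cdot+w_j)$ with $f_j\in\mathcal S$. Up to a null set, $\{F>0\}=\{y>a_F\}$, where $a_F$ is the componentwise maximum of the $y$-parts of the $-w_j$. Almost surely, the $y$-part of the mode of $Z(m^H\cdot)$ is the corner of its support. By \eqref{eq:power} and (P2), the $y$-part of $\mean(F^z)$ is therefore $a_F+(mz)^{-H}b_y$ on a dense set, whenever $mz\ge1$. By (P1), this is true for all $f_j$ and $w_j$.

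Let $a\ge a_F$. Apply this formula to $F^Nf_1(\cdot-(0,a))$ with $z=1/N$, and let $N\to\infty$. If $(X,Y)$ has density $F/\int F$, we obtain
\[
\E[Y-a\mid Y>a]=m^{-H}b_y\qquad\text{for all }a\ge a_F .
\]
In particular, the components of $b_y$ are positive. Let $c_i$ be their reciprocals. For the survival function $\bar P(a)=P(Y>a)$, the last identity reads
\[
\int_{a_i}^\infty\bar P(a_1,\dots,y_i,\dots,a_s)\,dy_i=\bar P(a)/(m^Hc_i).
\]
Thus $\partial_i\bar P=-m^Hc_i\bar P$ for each $i$. Consequently
\begin{equation}\label{eq:marg}
\int F(x,y)\,dx=C_F\exp(-m^Hc^\top y)\qquad\text{for almost every }y>a_F,
\end{equation}
with a constant $C_F>0$. If $r=0$, the integral over $x$ is omitted.

Take $F=f^m$. The $L^m$ norm of $f(\cdot,y)$ is then proportional to $\exp(-m^{H-1}c^\top y)$ as a function of $y$. For almost every $y>0$, this norm converges to $\|f(\cdot,y)\|_\infty\in(0,1]$ as $m\to\infty$. Comparing two values of $y$ excludes $H>1$. If $H<1$, the limit would not depend on $y$, and $f$ would have no mode. Hence $H=1$, which proves (ii).

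By \eqref{eq:marg} with $m=1$, we can write $f(x,y)=C_fe^{-c^\top y}q_y(x)$ for almost every $y>0$. Suppose that $r\ge1$. Then $q_y$ is a probability density with a finite mean $M_f(y)$. Apply \eqref{eq:marg} to $F=\prod_jf(x+v_j,y)$ with $v_1=0$. For each $(v_j)$, it shows that
\[
\int\prod_{j=1}^mq_y(x+v_j)\,dx
\]
is almost everywhere constant in $y$. This integral is the joint density of $(\xi_2-\xi_1,\dots,\xi_m-\xi_1)$ for an i.i.d.\ sample $\xi_j$ from $q_y$. By Fubini's theorem, the law of $\xi_1-m^{-1}\sum_j\xi_j$ is the same for almost all $y$. Letting $m\to\infty$ gives $q_y=q(\cdot-M_f(y))$, with a density $q$ that does not depend on $y$.

Next apply \eqref{eq:marg} to $F=f(x,y)g(x+v,y+a)$, where $g\in\mathcal S$ and $a\ge0$. In the same way, the law of the difference of independent draws from the two conditional densities does not depend on $y$. Taking means, we find that
\[
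M_g(y+a)-M_f(y)\quad\text{is almost everywhere constant in }y .
\]
For $g=f$, this constant is additive in $a$. It is also continuous in $a$, because translation is continuous in measure. So it equals $L_fa$ for a matrix $L_f$, and $M_f(y)-L_fy$ is almost everywhere constant. The case $a=0$ shows that $L_g=L_f$ for all $f,g\in\mathcal S$. Call this matrix $L$.

We make the non-random change of coordinates $x\mapsto x-Ly$, which preserves $R$. Every $f\in\mathcal S$ is then almost everywhere the product of a function of $x$ and $e^{-c^\top y}\ind\{y\ge0\}$. Since $f=f^*$, we have everywhere
\begin{equation}\label{eq:split}
f(x,y)=f(x,0)\,e^{-c^\top y}\ind\{y\ge0\}.
\end{equation}
For $r=0$, this follows directly from \eqref{eq:marg}.

\subsection{The regular directions}

Suppose that $r\ge1$. If all the measures in a mixture are carried by $\R^r\times\{0\}$, then \eqref{eq:split} gives $U(x,y)=U(x,0)+\tau c^\top y$ on $\{y\ge0\}$, and $U=\infty$ elsewhere. Hence Lemma~\ref{lem:mix} holds on $\R^r$ for the functions $V=-\log f(\cdot,0)$, with $b_x$ in place of $b$. This is immediate if $s=0$. These functions are nonnegative and locally integrable on all of $\R^r$. By a \emph{mollification} of $V$ we mean $W(x)=\int V(x+v)\rho(v)\,dv$ for a smooth, compactly supported probability density $\rho$. It is a smooth mixture of weight one.

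We first construct a mixture with a nondegenerate minimum. Fix one such $V$, and put $\kappa=\inf_{|x|>1}V(x)\in(0,\infty)$. Since $\essinf V=0$, the Lebesgue differentiation theorem gives a mollification $W_0$ with $\inf W_0<\kappa$ and $W_0\ge\kappa$ on $\{|x|>2\}$. Then $\psi=(\kappa-W_0)_+$ is continuous, compactly supported and not identically zero. Define the smooth mixture of weight one
\[
U_0(x)=\int W_0(x+v)\psi(v)\,dv\Big/\!\int\psi .
\]
We have $W_0\ge\kappa-\psi$, with equality where $\psi>0$. Therefore
\begin{equation}\label{eq:growth}
U_0(x)-U_0(0)\ge\frac{\int\psi^2-\int\psi(\cdot+x)\psi}{\int\psi}
=\frac{\|\psi(\cdot+x)-\psi\|_2^2}{2\int\psi}\ge c_0\min(|x|^2,1)
\end{equation}
for some $c_0>0$. The last step follows from Plancherel's formula, since the Fourier transform of $\psi$ is bounded away from zero near the origin. In particular, $A=\nabla^2U_0(0)$ is positive definite.

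Now let $W$ be any mollification of $-\log f(\cdot,0)$, for any $f\in\mathcal S$. Fix $v\in\R^r$ and $\delta=t^H$ with $t>0$ rational. For $\varepsilon\ge0$, put
\[
U_\varepsilon(x)=U_0(x)+\varepsilon W(v+\delta x).
\]
This is a mixture of weight $1+\varepsilon t$. By \eqref{eq:growth} and $W\ge0$, for small $\varepsilon$ it has a unique minimizer $x_\varepsilon$, which is nondegenerate and is the mode of $e^{-U_\varepsilon}$. By the implicit function theorem, $x_\varepsilon$ is smooth in $\varepsilon$, with derivative $-\delta A^{-1}\nabla W(v)$ at $\varepsilon=0$. Lemma~\ref{lem:mix}, applied to $NU_\varepsilon$, gives
\begin{equation}\label{eq:exact}
\mean(e^{-NU_\varepsilon})=x_\varepsilon+N^{-H}(1+\varepsilon t)^{-H}b_x\qquad(N\ge1).
\end{equation}

On the other hand, Laplace's method gives
\begin{equation}\label{eq:laplace}
\mean(e^{-NU_\varepsilon})=x_\varepsilon+\frac{\beta_\varepsilon}{N}+o\Bigl(\frac1N\Bigr),\qquad
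\beta_\varepsilon^i=-\frac12A_\varepsilon^{ij}A_\varepsilon^{pq}\,\partial_j\partial_p\partial_qU_\varepsilon(x_\varepsilon).
\end{equation}
Here $(A_\varepsilon^{ij})$ is the inverse of $\nabla^2U_\varepsilon(x_\varepsilon)$, and repeated indices are summed. Compare \eqref{eq:exact} and \eqref{eq:laplace}. If $H<1$, then $b_x=0$ and $\beta_\varepsilon=0$. If $H>1$, then $\beta_\varepsilon=0$. If $H=1$, then $\beta_\varepsilon=b_x/(1+\varepsilon\delta)$. In each case, the right derivative of $\beta_\varepsilon$ at $\varepsilon=0$ is a linear function of $\delta$.

By \eqref{eq:laplace}, the same derivative is a polynomial in $\delta$ of degree at most three. The motion of $x_\varepsilon$ contributes a multiple of $\delta$, and the added Hessian $\varepsilon\delta^2\nabla^2W$ contributes a multiple of $\delta^2$. The added third derivatives contribute
\[
-\tfrac12\,\delta^3A_0^{ij}A_0^{pq}\,\partial_j\partial_p\partial_qW(v).
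\]
Infinitely many values of $\delta$ are available, so this cubic term vanishes. Since $v$ is arbitrary,
\[
A_0^{pq}\,\partial_p\partial_qW\quad\text{is constant on }\R^r .
\]

In coordinates where $A$ is the identity, $\chi=W-\lambda|x|^2$ is thus harmonic for some constant $\lambda$. Since $W\ge0$, we have $\chi\ge-|\lambda||x|^2$. The mean value property gives $\int_{|x|<K}|\chi|=O(K^{r+2})$ as $K\to\infty$. By the interior estimates for harmonic functions, the third derivatives of $\chi$ at any fixed point are $O(K^{-1})$, and hence zero. So $W$ is a polynomial of degree at most two.

Mollifications converge to $-\log f(\cdot,0)$ locally in $L^1$. This function is therefore also almost everywhere a polynomial of degree at most two. Since $f$ is integrable, has mode $0$ and satisfies $f=f^*$, we conclude that
\begin{equation}\label{eq:gauss}
f(x,0)=\exp(-x^\top J_fx/2)
\end{equation}
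for a positive definite matrix $J_f$.

\subsection{The law of the limit}

Rescale the $y$-coordinates so that every $c_i=1$. Let $f$ be the shape of $Z$, put $J=J_f$, and write $-\hat u=(\xi,E)$. By \eqref{eq:split}, \eqref{eq:gauss} and Lemma~\ref{lem:inv}(b), given $J$ the vector $\xi$ is $N(0,J^{-1})$ and is independent of $E$, whose components are independent standard exponential variables.

Put $\Delta=-J\xi$. For almost every $u$, the value $Z(u)$ is proportional to $f(u-\hat u)$, and hence to \eqref{eq:form}, with a random factor that does not depend on $u$. Both processes are continuous in probability and equal $1$ at $u=0$. So the factor is one, and they agree almost surely at every $u$.

Assertion (i) follows by computing $\mean(f)$, and (ii) was proved above. Assertion (iii) follows by comparing the quadratic terms in Lemma~\ref{lem:inv}(a) with $t_j=1$. \qed

\end{document}
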